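# The Exponential Price of Anonymity in Secure On-device Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local gradient descent with a fixed set of anonymous workers, a fraction $\varepsilon$ of which is poisoned. Gradients are exact, and the losses of the normal workers have condition number $\kappa$ and a common minimizer. Let $K=\kappa/H$, where $H$ is the number of local iterations. A server that can tell the workers apart halves its distance to the minimizer in $O(\sqrt K)$ epochs. We prove that a server that cannot tell them apart needs $\exp(\tilde\Omega(\min\{\sqrt K,\varepsilon^2K\}))$ epochs, already with polynomially many workers and dimensions. A matching algorithm shows that the exponent is tight up to logarithmic factors.

## 1 Introduction

Models are increasingly trained on the phones and sensors that hold the data. A server broadcasts a model, each device improves it locally, and the server combines the results [2]. Xie, Koyejo and Gupta [1] secured this loop with a trimmed mean and a moving average, in an algorithm called SLSGD. Their setting combines four constraints:

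- **Limited communication.** A worker takes $H$ gradient steps between messages.
- **Non-IID data.** Different workers have different losses.
- **Poisoning.** Some workers push arbitrary models.
- **Anonymity.** For privacy, the server does not know who pushed which model.

The guarantee in [1] contains an additive error proportional to the largest squared distance between an iterate and the optimum. It is natural to hope that a better server removes this error, at least when gradients are exact and all normal workers agree on the optimum. Any single normal worker then determines the answer.

Anonymity looks harmless in this case. The workers and their losses never change, so the server can repeat a query, move slowly and match replies by continuity, or test replies for convexity. We show that no such strategy is efficient. With $K=\kappa/H$, the contributions are as follows:

- We prove that every anonymous server needs $\exp(\tilde\Omega(\min\{\sqrt K,\varepsilon^2K\}))$ epochs to halve the distance to the optimum. The server may be randomized and have unlimited memory and computation. With identities, $\lceil4\sqrt K\rceil$ epochs suffice.
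- We give an anonymous server that attains this exponent up to logarithmic factors.
- We determine how far SLSGD can be improved. It needs $H$ of order $\varepsilon\kappa$. Another server needs only order $\varepsilon^2\kappa$, and no server with polynomially many epochs improves on that by more than a polylogarithmic factor.

## 2 Related Work

The closest lower bound is due to Karimireddy, He and Jaggi [3]. They show that permutation-invariant algorithms, which are our anonymous servers, have an error floor proportional to the variance of the gradient noise. We share their idea of using poisoned messages to make different instances look alike. There are two main differences:

1. Their bound vanishes for exact gradients. In our instances each normal worker always gives the same reply to the same broadcast.
2. Our problem is solvable to any accuracy, so two indistinguishable instances cannot prove it hard. We construct exponentially many instances that stay indistinguishable for exponentially long.

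Heterogeneity also causes error floors and lowers the breakdown point [4,5]. Those constructions give the workers different minimizers, and they do not depend on anonymity. Shi et al. [6] bound the oracle complexity of robust optimization. For strongly convex losses and exact gradients, their lower bound is the classical $\tilde\Omega(\sqrt\kappa)$. We know of no published superpolynomial lower bound for the problem studied here.

On the algorithmic side, Gupta, Doan and Vaidya [7] obtain exact convergence of local gradient descent when $\varepsilon=O(1/\kappa)$, under weaker assumptions than ours. Allouah et al. [8] show that local steps reduce the error due to noise, and Gaucher et al. [9] accelerate robust gradient methods. Dorfman et al. [10] let the set of attackers change over time, whereas ours is fixed. Recent systems combine robust aggregation with shuffled or unlinkable messages [11,12].

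We borrow several tools. The maximum of affine functions with decreasing offsets is due to Nemirovski and Yudin [13], and its local smoothing to Guzmán and Nemirovski [14]. Our wall is inspired by the wall function of Bubeck et al. [15]. The upper bounds use averages of normalized updates [16,17] and the analysis of Nesterov's acceleration in [18].

## 3 Problem Formulation

There are $n$ workers, of which $q$ are poisoned, with $1\le q\le n/3$. Each normal worker $i$ has a fixed loss $F^i:\mathbb R^d\to\mathbb R$. The goal is to minimize the average $F$ of these losses.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\varepsilon=q/n$ | Fraction of poisoned workers |
| $L,\ \mu,\ \kappa=L/\mu$ | Smoothness, strong convexity, condition number |
| $H,\ T$ | Number of local iterations, number of epochs |
| $K=\kappa/H$ | Effective condition number, assumed to be at least $2$ |
| $x_0,\ x_*,\ R$ | Initial model, minimizer, bound on $\lVert x_0-x_*\rVert$ |
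| $\lVert\cdot\rVert,\ z_+$ | Euclidean norm, coordinate-wise positive part |

### 3.1 Local Training on Non-IID Data

In each epoch the server broadcasts one model $x$. Normal worker $i$ takes $H$ gradient steps from $x$ with learning rate $1/L$ and pushes
$$M_i(x)=\left(I-\tfrac1L\nabla F^i\right)^{H}(x).$$
This is the worker of SLSGD and FedAvg with exact gradients. It keeps no state between epochs.

### 3.2 Data Poisoning

The set of poisoned workers is chosen before training and never changes. The server knows $n,q,L,\mu,H,x_0$ and $R$. It knows neither this set nor the losses.

## 4 Methodology

### 4.1 Threat Model and Attack Technique

**Definition 1 (Threat Model).** The poisoned workers know the normal losses and the broadcasts so far, and may push arbitrary vectors.

**Definition 2 (Servers).** A server chooses each broadcast, and finally an output $\hat x$, as an arbitrary randomized function of what it has received. An *identified* server receives the $n$ pushed models together with their senders. An *anonymous* server receives only their multiset.

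The attack hides a leaf $\theta$ of a large tree, and this leaf determines $x_*$. It keeps the multiset of replies independent of $\theta$ by combining three components:

- **Decoys.** A loss built along the path to $\theta$ reveals only the next edge of that path. At a given broadcast only polynomially many edges can be next, so the attackers push the replies for all of them. This costs polynomially many attackers per normal worker.
- **Masks.** To make decoys affordable, each loss conceals the tree unless the broadcast is large on a few coordinates specific to that worker. All masks of normal workers are lifted at $x_*$.
- **Wall.** A broadcast that lifts many masks activates a term that conceals the tree for every worker. This term has an opening in the direction of $x_*$, which the server is exponentially unlikely to find.

### 4.2 Defense Technique

Suppose that the poisoned workers cancel the progress made by the average normalized update. Then one of their updates points away from $x_*$ with a margin of order $1/\varepsilon$ times the margin guaranteed for a normal update. Reversing that update makes fast progress, so few reversals are needed. Algorithm 1 tries all of them.

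> **Algorithm 1** (Search with reversals)
>
> 1. Set $a_1=1/(3\sqrt K)$ and $a_2=1/(5\varepsilon\sqrt K)$. Start a queue with $(x_0,R)$.
> 2. Remove a pair $(x,\delta)$ from the queue and broadcast $x$. Write the replies as $x-g_1,\dots,x-g_n$.
> 3. Give this broadcast a *score*: the $(q+1)$-th smallest of the numbers $\|g_j\|$.
> 4. Let $w_j=g_j/\|g_j\|$, with $w_j=0$ if $g_j=0$, and let $\bar w$ be the mean of the $w_j$.
> 5. If $\delta>R/(8K)$, enqueue the *ordinary step* $(x-a_1\delta\bar w,\ \delta\sqrt{1-a_1^2})$. If also $\varepsilon^2K>1/9$, enqueue the $n$ *reversals* $(x+a_2\delta w_j,\ \delta\sqrt{1-a_2^2})$.
> 6. Repeat from Line 2 until the queue is empty. Output the broadcast with the least score.

## 5 Convergence Analysis

This section states the results. All proofs are in the appendix.

### 5.1 Assumptions

**Assumption 1 (Regularity).** Every normal loss is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

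**Assumption 2 (Common Optimum).** All normal losses have the same minimizer $x_*$, and $\|x_0-x_*\|\le R$.

We omit the global gradient bound of [1], which no strongly convex function on $\mathbb R^d$ satisfies.

A server *succeeds* if $\|\hat x-x_*\|\le R/2$. Failure implies $F(\hat x)-F(x_*)>\mu R^2/8$. Let $T_{\rm id}$ and $T_{\rm anon}$ be the least numbers of epochs in which an identified and an anonymous server, respectively, can succeed with probability at least $2/3$ for all losses and attacks.

### 5.2 Convergence with Identities

**Proposition 1.** $T_{\rm id}\le\lceil4\sqrt K\rceil$.

The server picks one worker at random and accelerates on its replies.

### 5.3 Convergence without Identities

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n,d\ge K^5$. For every anonymous server that uses $T$ epochs, there are losses satisfying Assumptions 1 and 2 and an attack such that*
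$$\Pr[\text{success}]\le3(T+1)\exp\left(-c\min\left\{\sqrt K,\ \frac{\varepsilon^2K}{\log^2K}\right\}\right).$$

**Remark 1.** The theorem also covers uniform sampling of $k$ workers per epoch, since a server that holds all $n$ replies can sample them itself. The proof is unchanged if workers report all their local iterates, gradients and loss values. The case $H=1$ is gradient aggregation.

**Remark 2.** Every poisoned message in the attack results from correct local training on some loss that satisfies Assumption 1.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n$ and $d$, a deterministic anonymous server always succeeds within*

- *$\lceil13K\rceil$ epochs if $\varepsilon^2K\le1/9$,*
- *$\exp\big(C\min\{\sqrt K,\varepsilon^2K\}\log K\log(nK)\big)$ epochs otherwise.*

**Remark 3.** Repeating this server reaches any accuracy. Suppose that $d\ge K^5$, that $K^5\le n\le K^{O(1)}$, and that $\varepsilon^2K$ exceeds a large constant times $\log^2K$. Then the two theorems give
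$$\log T_{\rm anon}=\tilde\Theta\left(\min\left\{\sqrt{\kappa/H},\ \varepsilon^2\kappa/H\right\}\right),$$
where $\tilde\Theta$ hides powers of $\log K$.

### 5.4 Convergence of SLSGD

With full participation and trimming parameter $q$, SLSGD sets $x_t=(1-\alpha)x_{t-1}+\alpha x_t'$ for some $\alpha\in(0,1]$. Each coordinate of $x'_t$ is the mean of the pushed values after the $q$ largest and $q$ smallest are removed. The following elementary comparison locates its threshold. Part (i) uses the order-statistics argument of [1].

**Proposition 2.** *(i) If $\varepsilon K\le1/3$, then under every attack*
$$\|x_t-x_*\|\le\big(1-\alpha+\alpha e^{-1/(2K)}\big)\|x_{t-1}-x_*\|.$$
*(ii) If $\varepsilon K\ge4$ and $d\ge n$, there are $n$ quadratic losses satisfying Assumptions 1 and 2, with $\|x_0-x_*\|=R$, on which SLSGD never moves, even when nobody attacks.*

## 6 Discussion

For $n,d\ge K^5$, the number of local iterations separates three regimes:

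- *$H\ge3\varepsilon\kappa$.* SLSGD converges linearly to the optimum.
- *$9\varepsilon^2\kappa\le H\le\varepsilon\kappa/4$.* SLSGD can stall for every $\alpha$, while averaging normalized updates converges linearly.
- *$H\ll\varepsilon^2\kappa/\log^3\kappa$.* No anonymous server succeeds in a number of epochs polynomial in $\kappa$.

For a constant poisoned fraction, the local work that SLSGD requires is therefore optimal up to logarithmic factors. Local iterations reduce the number of epochs from $\exp(\tilde\Omega(\sqrt\kappa))$ at $H=1$ to a constant at $H=\Theta(\kappa)$.

Theorem 1 concerns growth rates. Its constants are not optimized, and it gives no useful bound at the scale of the experiments in [1]. It also relies on the protocol of Section 3.1, and does not cover workers that keep state, such as momentum.

## 7 Conclusion

Removing the senders' names from otherwise unchanged messages raises the cost of secure local training from polynomial to exponential, and we have found the exponent up to logarithmic factors. Natural next steps are to weaken the condition $n,d\ge K^5$ and to analyze pseudonyms that last for a few epochs.

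# Appendix

## A Proof of Theorem 1

### A.1 Parameters

Multiplying all losses by $H/L$ leaves the local maps unchanged, so we assume $L=H$ and $\mu=1/K$. The substitution $F(x)\mapsto a^2F((x-x_0)/a)$ preserves $L$ and $\mu$, so we may take $x_0=0$ and choose $R$. Set
$$\ell=\lceil\log_2K\rceil,\qquad m=\lceil16\ell/\varepsilon\rceil,\qquad D=\left\lfloor\min\left\{10^{-3}\sqrt K,\ 10^{-6}K/m^2\right\}\right\rfloor .$$
Since $m=O(\varepsilon^{-1}\log K)$, it suffices to prove
$$\Pr[\text{success}]\le2(T+1)e^{-D/5000}.\tag{1}$$
This is trivial for $D<1600$. Otherwise we have
$$D\ge1600,\qquad m\ge256,\qquad D^2\le10^{-6}K,\qquad Dm^2\le10^{-6}K.\tag{2}$$
Define
$$\sigma=120\sqrt D,\quad r=5D\sqrt m,\quad \xi=\frac1{4DK},\quad R^2=75^2D^2(D+1)+\sigma^2Dm^2 .$$
By (2),
$$R\ge75D^{3/2},\qquad \mu R^2\le D/36,\qquad \mu R\le1/8,\qquad 75D^2\xi\le1.\tag{3}$$

Write $[m]=\{1,\dots,m\}$. A *node* is a string $s$ over $[m]$ of length $1\le|s|\le D$, and $s|h$ is its prefix of length $h$. A *leaf* is a node $\theta$ of length $D$. Let
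$$\mathcal J=[D]\times[m],\qquad S_\theta=\{(h,\theta_h):h\in[D]\},\qquad n'=n-\lceil q/2\rceil .$$
We write models as $x=(y,z)$, with $z\in\mathbb R^{\mathcal J}$ and $y\in\mathbb R^{d'}$, where $d'=d-mD\ge K^4$.

**Lemma 1.** *There are unit vectors $v_s\in\mathbb R^{d'}$, one for each node, with $|\langle v_s,v_{s'}\rangle|\le\xi$ for $s\ne s'$. There are nonempty sets $B_1,\dots,B_{n'}\subseteq\mathcal J$ such that, for all $J\subseteq\mathcal J$,*
$$\left|\frac{\#\{i:B_i\subseteq J\}}{n'}-\left(\frac{|J|}{mD}\right)^{\ell}\right|\le K^{-2}.\tag{4}$$

*Proof.* Draw the $v_s$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality, some pair fails with probability at most $4m^{2D}e^{-d'\xi^2/2}$. This is less than $1$, because $d'\xi^2/2\ge K^2/(32D^2)\ge K>4mD$.

Let each $B_i$ consist of $\ell$ independent uniform samples from $\mathcal J$. By Hoeffding's inequality, (4) fails for some $J$ with probability at most $2^{mD+1}e^{-2n'/K^4}\le2^{mD+1}e^{-K}<1$. ∎

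Fix these vectors and sets. Call $i\in[n']$ *compatible* with $\theta$ if $B_i\cap S_\theta=\emptyset$. Both $\ell/m$ and $K^{-2}$ are at most $\varepsilon/16$, and $q\ge n/m\ge8$. So (4), applied to $J=\mathcal J\setminus S_\theta$, shows that the number of compatible indices is at least
$$n'(1-\ell/m-K^{-2})\ge n'-q/8\ge n-q.\tag{5}$$

### A.2 The Losses

For a leaf $\theta$, define $x_\theta=(y_\theta,z_\theta)$ by
$$y_\theta=75D\sum_{h=1}^Dv_{\theta|h},\qquad z_\theta=\sigma(\mathbf 1-m\mathbf 1_{S_\theta}).$$
Then $\|y_\theta\|^2\le75^2D^2(D+1)$ and $\|z_\theta\|^2=\sigma^2Dm(m-1)$. Hence $\|x_\theta\|\le R$ and $\|z_\theta\|\le120Dm$.

The tree is encoded by
$$a_s(y)=25(2D-|s|)-\langle v_s,y\rangle,\qquad P_s=\max_{1\le h\le|s|}a_{s|h},\qquad A=\max_sa_s .$$
The wall with an opening and the wall without one are
$$W_\theta(z)=\max\Big\{r,\ \min_{0\le t\le1}\big(\|(z-tz_\theta)_+\|+tr\big)\Big\},\qquad W_0(z)=\max\{r,\|z_+\|\}.$$
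Both are convex and $1$-Lipschitz. For $W_\theta$, convexity holds because the minimized expression is jointly convex in $(z,t)$.

For $i\in[n']$ and $\bullet\in\{\theta,0\}$, combine the mask, the wall and a radial term:
$$G_{i,\bullet}(x)=\max\Big\{\sqrt D\max_{j\in B_i}(\sigma/2-z_j),\ \ \sqrt D\,(W_\bullet(z)-2r),\ \ 2\|x\|-3R\Big\}.$$
Finally, set
$$\phi_{i,\theta}(x)=\max\{A(y)+G_{i,\theta}(x),\ P_\theta(y),\ -\mu\langle x_\theta,x\rangle\},$$
$$\psi_i(x)=A(y)+G_{i,0}(x),\qquad\psi_{i,s}(x)=\max\{\psi_i(x),P_s(y)\}.$$
The functions $\psi_i$ and $\psi_{i,s}$ do not depend on $\theta$. All three families are convex, $3$-Lipschitz in $y$ and $\sqrt D$-Lipschitz in $z$.

For any member $\phi$ of these families, define the loss
$$F_\phi(x)=\min_u\left\{\phi(u)+\tfrac14\|u-x\|^2\right\}+\tfrac\mu2\|x\|^2 .$$
The first term is a Moreau envelope [19]. It is convex and $\frac12$-smooth, and its gradient at $x$ is the unique $g$ with $g\in\partial\phi(x-2g)$. Thus $F_\phi$ is $\mu$-strongly convex and $1$-smooth, so it satisfies Assumption 1, and
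$$\nabla F_\phi(x)=g+\mu x,\qquad g\in\partial\phi(x-2g).\tag{6}$$
Let $M_\phi$ be the local map of $F_\phi$.

**Lemma 2 (Common optimum).** *If $i$ is compatible with $\theta$, then $x_\theta$ minimizes $F_{\phi_{i,\theta}}$.*

*Proof.* By (3), $\langle v_s,y_\theta\rangle\ge-1$ for every node $s$, and $\langle v_s,y_\theta\rangle\ge75D-1$ for every prefix $s$ of $\theta$. So $A(y_\theta)\le50D$ and $P_\theta(y_\theta)\le-25D$.

At $x_\theta$, the mask term equals $-60D$ by compatibility. The wall term equals $-r\sqrt D$, as the choice $t=1$ shows. The radial term is at most $-R$. Hence $G_{i,\theta}(x_\theta)\le-60D$.

The first two terms of $\phi_{i,\theta}(x_\theta)$ are therefore at most $-10D$, and the third is at least $-D$. Each is $(3+\sqrt D)$-Lipschitz, so $\phi_{i,\theta}$ equals its third term on the unit ball around $x_\theta$. The interior of this ball contains $x_\theta+2\mu x_\theta$. Thus $g=-\mu x_\theta$ satisfies (6) at $x_\theta$, and the gradient vanishes there. ∎

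For a broadcast $x$, define the open set
$$U(x)=\left\{\lambda x+(e_y,e_z):\ 1-\mu\le\lambda\le1,\ \|e_y\|<10,\ \|e_z\|<4\sqrt D\right\}.$$

**Lemma 3 (Locality).** *If two members $\phi,\psi$ of the families agree on $U(x)$, then their local runs from $x$ have the same iterates, gradients and loss values. In particular, $M_\phi(x)=M_\psi(x)$.*

*Proof.* By (6), the run for $\phi$ is $x^{(h+1)}=(1-\mu/H)x^{(h)}-g^{(h)}/H$, where $g^{(h)}$ is a subgradient of $\phi$ at $u^{(h)}=x^{(h)}-2g^{(h)}$.

For $h\le H$, the point $u^{(h)}$ is $(1-\mu/H)^hx$ minus a nonnegative combination of subgradients of total weight at most $3$. The two components of this combination have norms at most $9$ and $3\sqrt D$. So $u^{(h)}\in U(x)$.

Since $U(x)$ is open, $\phi$ and $\psi$ have the same value and subdifferential at $u^{(h)}$. The claim follows by induction from the uniqueness of $g$ in (6). ∎

### A.3 What One Broadcast Reveals

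Fix a broadcast $x=(y,z)$, and call it *near* if $\|x\|\le8R$.

- A node $s$ is *hit* if $x$ is near and $|\langle v_s,y\rangle|\ge1$.
- The *candidate set* $\mathcal C(x)$ consists of the nodes of length one and the children of hit nodes.
- If $x$ is near and $\|z_+\|\le3r$, the *exposed set* is $E(x)=\{i\in[n']:z_j>\sigma/4\text{ for all }j\in B_i\}$. Otherwise $E(x)=\emptyset$.
- A leaf $\theta$ is *hidden from $x$* if it is not hit and $\langle z_+,z_\theta\rangle\le\frac r2\|z_+\|$.

**Lemma 4 (Counting).** *For every $x$, we have $|E(x)|\,|\mathcal C(x)|\le q/8$. A uniform leaf is hidden from $x$ with probability at least $1-2e^{-D/5000}$.*

*Proof.* Suppose that $N\ge1$ nodes are hit. For suitable signs, summing over these nodes gives
$$N\le\Big\langle y,\sum\pm v_s\Big\rangle\le8R\sqrt{N+N^2\xi}.$$
Since $64R^2\xi\le1/2$, it follows that $N\le128R^2\le4DK-1$. Hence $|\mathcal C(x)|\le4mDK$.

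If $\|z_+\|\le3r$, then at most $(12r/\sigma)^2=mD/4$ coordinates of $z$ exceed $\sigma/4$. By (4), $|E(x)|\le n'(4^{-\ell}+K^{-2})\le2n/K^2$. Therefore
$$|E(x)|\,|\mathcal C(x)|\le8nmD/K\le8\cdot10^{-6}\,n/m\le q/8.$$

The definition of $D$ implies $K\le4\cdot10^6D^2m^2$. So a uniform leaf is hit with probability at most
$$4DK/m^D\le16\cdot10^6D^3m^{2-D}\le2^{-D}.$$

The second condition for being hidden is trivial if $z_+=0$. Otherwise put $w=z_+/\|z_+\|$ and $X_h=m\,w_{(h,\theta_h)}$. The $X_h$ are independent and nonnegative, with
$$\sum_h\mathbb EX_h^2=m,\qquad\langle w,z_\theta\rangle=\sigma\sum_h(\mathbb EX_h-X_h).$$
As in [20], the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\mathbb Ee^{\beta(\mathbb EX_h-X_h)}\le e^{\beta^2\mathbb EX_h^2/2}$ for $\beta\ge0$. Chernoff's method then yields
$$\Pr[\langle w,z_\theta\rangle>r/2]\le\exp\left(-\frac{r^2}{8\sigma^2m}\right)=e^{-D/4608}.$$
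Adding the two probabilities completes the proof. ∎

**Lemma 5 (Simulation).** *Let $\theta$ be hidden from $x$. There is a node $s\in\mathcal C(x)$ such that, on $U(x)$,*
$$\phi_{i,\theta}=\psi_{i,s}\quad\text{for }i\in E(x),\qquad\phi_{i,\theta}=\psi_i\quad\text{for }i\in[n']\setminus E(x).$$

*Proof.* Let $x'=(y',z')=\lambda x+(e_y,e_z)\in U(x)$.

*Step 1: the opening in the wall is invisible.* We show that $W_\theta(z')=W_0(z')$. Taking $t=0$ gives $W_\theta\le W_0$, and both equal $r$ if $\|z'_+\|\le r$.

Suppose that $\|z'_+\|>r$. Since $\|z'_+-\lambda z_+\|\le4\sqrt D$ and $\theta$ is hidden,
$$\langle z'_+,z_\theta\rangle\le\tfrac r2\|z'_+\|+4\sqrt D\left(\tfrac r2+\|z_\theta\|\right).$$
The last term is at most $500D^{3/2}m$, which is at most $r^2/2$ because $D\ge1600$. So the nonnegative unit vector $w=z'_+/\|z'_+\|$ satisfies $\langle w,z_\theta\rangle\le r$. For every $t\ge0$,
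$$\|(z'-tz_\theta)_+\|+tr\ge\langle w,z'-tz_\theta\rangle+tr\ge\|z'_+\|.$$
This proves the claim. Consequently,
$$\phi_{i,\theta}(x')=\max\{\psi_i(x'),\ P_\theta(y'),\ -\mu\langle x_\theta,x'\rangle\}.\tag{7}$$

*Step 2: broadcasts that are not near.* Here $E(x)=\emptyset$ and $\|x'\|\ge8R(1-\mu)-10-4\sqrt D\ge6R$. The radial term is positive, so $\psi_i(x')>A(y')\ge P_\theta(y')$. Since $A(y')\ge-\|x'\|$, we also have
$$\psi_i(x')\ge\|x'\|-3R\ge\|x'\|/2\ge-\mu\langle x_\theta,x'\rangle .$$
Thus $\phi_{i,\theta}(x')=\psi_i(x')$ for all $i$.

*Step 3: near broadcasts.* Now $\mu\|x\|\le1$, so
$$\|y'-y\|<11,\qquad\|z'-z\|<5\sqrt D,\qquad\|x'\|\le9R.$$
Let $h$ be the length of the longest hit prefix of $\theta$, with $h=0$ if there is none. Since $\theta$ is not hit, $h<D$. Put $s=\theta|(h+1)$, which belongs to $\mathcal C(x)$.

No prefix $s'$ of $\theta$ with $|s'|\ge h+1$ is hit, so each such prefix has $|\langle v_{s'},y'\rangle|<12$. For $|s'|\ge h+2$, this gives
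$$a_{s'}(y')<25(2D-h-2)+12<25(2D-h-1)-12<a_s(y').$$
Hence $P_\theta(y')=P_s(y')$. This value is at least $25D-12$, whereas $-\mu\langle x_\theta,x'\rangle\le9\mu R^2\le D/4$. By (7), $\phi_{i,\theta}(x')=\psi_{i,s}(x')$ for every $i$.

*Step 4: unexposed indices at near broadcasts.* Let $i\notin E(x)$. If $\|z_+\|>3r$, then $\|z'_+\|>3r-5\sqrt D>2r$, and the wall term is positive. Otherwise some $j\in B_i$ has $z_j\le\sigma/4$. Then $z'_j<\sigma/4+5\sqrt D<\sigma/2$, and the mask term is positive. In both cases $\psi_i(x')>A(y')\ge P_s(y')$, so $\psi_{i,s}(x')=\psi_i(x')$. ∎

**Lemma 6 (Separation).** *For any fixed $\hat x$ and a uniform leaf $\theta$, we have $\Pr[\|\hat x-x_\theta\|\le R/2]\le2^{-D}$.*

*Proof.* Suppose that $\theta$ and $\theta'$ agree in at most $D/4$ positions. Then $\|z_\theta-z_{\theta'}\|^2\ge\frac32\sigma^2Dm^2$. Moreover, $(y_\theta-y_{\theta'})/(75D)$ is a signed sum of between $3D/2$ and $2D$ distinct vectors $v_s$. Its squared norm is at least $3D/2-4D^2\xi>D+1$. Hence $\|x_\theta-x_{\theta'}\|>R$.

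So if one leaf $\theta'$ satisfies $\|\hat x-x_{\theta'}\|\le R/2$, every leaf with this property agrees with $\theta'$ in more than $D/4$ positions. That event has probability at most $2^Dm^{-D/4}\le2^{-D}$. ∎

### A.4 The Attack

For a leaf $\theta$, choose $n-q$ distinct compatible indices using (5), and give the normal workers the corresponding losses $F_{\phi_{i,\theta}}$. By Lemma 2, Assumptions 1 and 2 hold with $x_*=x_\theta$.

For a broadcast $x$, form the multiset
$$\{M_{\psi_i}(x):i\in[n']\}\ \uplus\ \{M_{\psi_{i,s}}(x):i\in E(x),\ s\in\mathcal C(x)\}.$$
By Lemma 4 it has at most $n'+q/8\le n$ elements. Pad it to size $n$ with copies of $M_{\psi_1}(x)$, and call the result $\mathcal V(x)$. This multiset does not depend on $\theta$.

If $\theta$ is hidden from $x$, Lemmas 3 and 5 show that the $n-q$ normal replies form a sub-multiset of $\mathcal V(x)$. The poisoned workers push the remaining $q$ elements, so the server receives exactly $\mathcal V(x)$. If $\theta$ is not hidden from $x$, they push $M_{\psi_1}(x)$.

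Fix the randomness of the server, and consider a reference run in which every broadcast $x$ is answered by $\mathcal V(x)$. Its $T$ broadcasts and its output do not depend on $\theta$. If $\theta$ is hidden from all these broadcasts, then by induction the real run equals the reference run. For uniform $\theta$, Lemmas 4 and 6 therefore bound the success probability by
$$2Te^{-D/5000}+2^{-D}.$$
The same bound holds after averaging over the randomness of the server. Hence some fixed $\theta$ satisfies (1). ∎

## B Proofs of the Remaining Results

A gradient step with learning rate $1/L$ multiplies the distance to the minimizer by at most $1-\mu/L$. So every normal worker satisfies
$$\|M_i(x)-x_*\|\le e^{-1/K}\|x-x_*\|.\tag{8}$$

### B.1 Proof of Proposition 1

The server picks a uniform worker $i$, which is normal with probability at least $2/3$. Assume that it is normal.

For one gradient step $x\mapsto x^+$ and any $u$, smoothness and convexity give
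$$\tfrac2L\big(F^i(x^+)-F^i(u)\big)\le\|x-u\|^2-\|x^+-u\|^2 .$$
The loss does not increase along a local run. Summing over $H$ steps and writing $\tau=H/L$, we obtain
$$2\tau\big(F^i(M_i(x))-F^i(u)\big)\le\|x-u\|^2-\|M_i(x)-u\|^2.\tag{9}$$

Start from $p_0=\zeta_0=x_0$. For $t\ge1$, let $\lambda_t=2/(t+1)$ and
$$x_t=(1-\lambda_t)p_{t-1}+\lambda_t\zeta_{t-1},\qquad p_t=M_i(x_t),\qquad\zeta_t=\zeta_{t-1}+(p_t-x_t)/\lambda_t .$$
Put $\Delta_t=F^i(p_t)-F^i(x_*)$. Apply (9) at $x_t$ with $u=(1-\lambda_t)p_{t-1}+\lambda_tx_*$. By convexity,
$$2\tau\lambda_t^{-2}\big(\Delta_t-(1-\lambda_t)\Delta_{t-1}\big)\le\|\zeta_{t-1}-x_*\|^2-\|\zeta_t-x_*\|^2 .$$
We have $\lambda_1=1$ and $(1-\lambda_t)\lambda_t^{-2}\le\lambda_{t-1}^{-2}$ for $t\ge2$. Summing therefore gives $2\tau\Delta_N\le\lambda_N^2R^2$. Since $\mu\tau=1/K$, strong convexity yields
$$\|p_N-x_*\|^2\le\frac{4KR^2}{(N+1)^2}.$$
This is at most $R^2/4$ for $N=\lceil4\sqrt K\rceil$. ∎

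### B.2 Proof of Theorem 2

Use the notation of Algorithm 1, and write $u=x-x_*$.

*Selection.* By (8), a normal reply satisfies $\|u-g_j\|\le e^{-1/K}\|u\|$. Hence
$$\frac{\|u\|}{2K}\le\|g_j\|\le2\|u\|.$$
At most $q$ replies are poisoned and at least $q+1$ are normal, so the score obeys the same bounds. Thus, if some broadcast lies within $R/(8K)$ of $x_*$, the broadcast with the least score lies within $R/2$. We give two searches that produce such a broadcast.

*First search.* Squaring the inequality $\|u-g_j\|\le e^{-1/K}\|u\|$ gives
$$2\langle g_j,u\rangle\ge\|g_j\|^2+(1-e^{-2/K})\|u\|^2\ge\frac{2\|g_j\|\|u\|}{\sqrt K},$$
where we used $1-e^{-2/K}\ge1/K$ for $K\ge2$. So $\langle w_j,u\rangle\ge\|u\|/\sqrt K$ for every normal reply. At least two thirds of the replies are normal, and therefore
$$\langle\bar w,u\rangle\ge\frac{\|u\|}{3\sqrt K}\qquad\text{or}\qquad\langle-w_j,u\rangle>\frac{\|u\|}{3\varepsilon\sqrt K}\ \text{ for some }j.\tag{10}$$

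Next, suppose that $\|w\|\le1$, $\langle w,u\rangle\ge a\|u\|$, $\|u\|\le\delta$ and $0<a\le1/\sqrt2$. Then
$$\|u-a\delta w\|^2\le\|u\|^2-2a^2\delta\|u\|+a^2\delta^2\le(1-a^2)\delta^2.\tag{11}$$
The last inequality holds because the middle expression is convex in $\|u\|\in[0,\delta]$, so it suffices to check the endpoints.

If $\varepsilon^2K\le1/9$, the second alternative in (10) is impossible. By (11), ordinary steps then preserve $\|x-x_*\|\le\delta$. After $\lceil13K\rceil$ such steps, $\delta\le e^{-13/18}R<R/2$, and the server can output its current point. This proves the first part of the theorem.

Now let $\varepsilon^2K>1/9$, so that $a_1\le a_2<3/5$. Call a pair $(x,\delta)$ *valid* if $\|x-x_*\|\le\delta$. The initial pair is valid. By (10) and (11), every valid pair that is expanded in Line 5 has a valid child, whatever the attackers push. Hence Algorithm 1 broadcasts a point within $R/(8K)$ of $x_*$.

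A path in the search tree has at most $N_1=\lceil18K\ln(8K)\rceil$ steps. At most $N_2=\lceil50\varepsilon^2K\ln(8K)\rceil$ of them are reversals. A pair is specified by its depth together with the positions and indices of its reversals. The number of epochs is thus at most
$$(N_1+1)(1+nN_1)^{N_2}=\exp\big(O(\varepsilon^2K\log K\log(nK))\big).$$

*Second search.* Run the method of Section B.1 for $\lceil\log_2(8K)\rceil$ stages, starting each stage at the output of the previous one. On the replies of one normal worker, it reaches distance $R/(8K)$ after
$$N_3=\lceil4\sqrt K\rceil\lceil\log_2(8K)\rceil$$
steps. The anonymous server branches over all $n$ replies at every step, and it also broadcasts every final point. One branch follows the same normal worker throughout. The number of epochs is at most
$$2n^{N_3}=\exp\big(O(\sqrt K\log K\log n)\big).$$

Using the search with the smaller bound proves the second part. ∎

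### B.3 Proof of Proposition 2

Translate so that $x_*=0$.

(i) Fix a coordinate. The $(q+j)$-th largest pushed value is at most the $j$-th largest normal value. So the trimmed mean is at most the mean of the $n-2q$ largest normal values. By symmetry, it is at least the mean of the $n-2q$ smallest. Its square is therefore at most $1/(n-2q)$ times the sum of squares of all normal values.

Summing over coordinates and using (8),
$$\|x'_t\|^2\le\frac{n-q}{n-2q}\,e^{-2/K}\|x_{t-1}\|^2\le(1+3\varepsilon)e^{-2/K}\|x_{t-1}\|^2\le e^{-1/K}\|x_{t-1}\|^2 .$$
The triangle inequality gives the claim.

(ii) Let the first $n$ coordinates of $x_0$ equal $R/\sqrt n$, and let the others be zero. Let $w_i$ be the indicator vector of $\{i,\dots,i+q-1\}$, with indices taken cyclically in $[n]$. The angle between $x_0$ and $w_i$ has cosine $\sqrt\varepsilon$.

Put $\lambda=1-(1-\mu/L)^H\le1/K$. The matrix $\mathrm{diag}(1,\lambda)$ fixes $(1,0)$ and turns $(\sqrt\lambda,1)$ through an angle with cosine $2\sqrt\lambda/(1+\lambda)\le\sqrt\varepsilon$. By continuity, it turns some vector through an angle with cosine exactly $\sqrt\varepsilon$.

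Embed this plane isometrically as $\mathrm{span}(x_0,w_i)$, sending that vector to the direction of $x_0$ and its image to the direction of $w_i$. Extending by the identity gives a symmetric matrix $Q_i$, with eigenvalues in $\{\lambda,1\}$, such that $Q_ix_0$ is a multiple of $w_i$.

Let $F^i$ be the quadratic with minimizer $0$ whose Hessian equals $\mu$ on the $\lambda$-eigenspace of $Q_i$ and $L$ on its orthogonal complement. Then $M_i=I-Q_i$. In each coordinate, at most $q$ of the models $M_i(x_0)$ differ from $x_0$. The trimmed mean is therefore $x_0$, and $x_t=x_0$ for all $t$. ∎
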